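# Exponentially Small Contraction Exponents in Functional Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional mixed membership models represent each curve as a convex combination of $K$ dependent Gaussian features, expanded in $P$ basis functions. Marco et al. (2022) established weak posterior consistency when the allocations are known. We determine how far this can be strengthened to a rate for the cross-covariance functions, for fixed $K$ and $P$, known i.i.d. allocations with a density, and $N$ noisy curves on a common grid.

Every identifiable covariance structure has a rational index $\kappa$. Under regular factor priors of unrestricted rank, the posterior contracts at rate $N^{-1/(2\kappa)}$, and no confidence set with uniform coverage shrinks faster. Our main result is that, for $K,P\ge3$, the largest index lies between $2^{KP/70}$ and $2^{KP-1}$. The lower bound is explicit and persists when the rank is known. For $K=3$ and $P=2d$, we exhibit an identifiable structure at which the posterior from the saturated multiplicative gamma process prior has error of exact order $N^{-1/2^{d+1}}$. With three features, every rational $\kappa\ge2$ occurs for some $P$. With two features, we compute the index of every identifiable structure, and its maximum is only $2P-2$ for $P\ge2$.

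## 1 Introduction

Mixed membership models let an observation belong partly to several latent features. Marco et al. (2022) developed such a model for functional data, motivated by EEG studies of autism. Since a curve blends several features, its variability depends on their cross-covariance functions. These are modeled jointly through the multivariate Karhunen–Loève expansion (Happ and Greven, 2018), with a version of the shrinkage prior of Bhattacharya and Dunson (2011). Their main theoretical result is weak posterior consistency given the allocations, in the saturated model with $KP$ loading vectors. They use it to justify inference on the joint covariance operator.

With known allocations the model is a finite-dimensional Gaussian regression, so one might expect consistency to come with the rate $N^{-1/2}$. However, the likelihood involves only the symmetric part of each cross-covariance function. The antisymmetric part, which records whether one feature leads another, is restricted only by positivity of the joint covariance. Sometimes positivity determines it uniquely, and the posterior is then consistent for the whole covariance structure. We ask how fast it converges in that case.

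Slow rates are familiar in latent variable models. For univariate finite mixtures, the reciprocal of the minimax exponent grows linearly with the number of components (Heinrich and Kahn, 2018). Dharmawan and Chin (2026) give sample size lower bounds for a scalar two-feature version of the present model without cross-covariance. In both cases the difficulty comes from unobserved memberships. The difficulty studied here remains when all memberships are observed.

We show that with at least three features and three basis functions, the slowest rate at an identifiable parameter is $N^{-1/2^{\Theta(KP)}}$. Two-feature models behave differently. Their rates can be read from a canonical form of the loadings, and the slowest is $N^{-1/(4P-4)}$.

Section 2 introduces the index and states the constructions. Section 3 converts them into posterior contraction rates and statistical lower bounds. Section 4 gives examples, and Section 5 discusses related work and limitations. All proofs are in Appendix A.

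## 2 Functional Mixed Membership and Cross-Covariance

Let $K,P\ge2$ and $n=KP$. Let $\mathbf B(t)\in\mathbb R^P$ collect linearly independent basis functions. Feature $k$ has mean $\mathbf B(t)^\top\nu_k$, and the cross-covariance functions are
$$C^{(k,l)}(s,t)=\mathbf B(s)^\top\Sigma_{kl}\mathbf B(t),$$
where $\Sigma=(\Sigma_{kl})\succeq0$ is $n\times n$. Let $S$ be the $P\times J$ matrix of basis functions evaluated on the grid. Given an allocation $z_i$ in the simplex, the sampling model is
$$Y_i\mid z_i\sim\mathcal N\Big(S^\top\sum_kz_{ik}\nu_k,\ \ S^\top\Sigma[z_i]S+\sigma^2I\Big),\qquad \Sigma[z]=\sum_{k,l}z_kz_l\Sigma_{kl}.\tag{1}$$
We write $\|\cdot\|$ for the Frobenius norm. It is equivalent to the $L^2$ norm on the collection of functions $C^{(k,l)}$.

### 2.1 The Index of a Covariance Structure

Let $\mathcal W$ be the space of symmetric $n\times n$ matrices all of whose $P\times P$ blocks are antisymmetric. Let $\mathcal P$ be the orthogonal projection onto $\mathcal W^\perp$, which symmetrizes each block. Then $\Sigma[z]=0$ for all $z$ exactly when $\mathcal P\Sigma=0$. Thus (1) depends on $\Sigma$ only through $\mathcal P\Sigma$.

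We call $\Sigma_0\succeq0$ *identifiable* if no other $\Sigma\succeq0$ has $\mathcal P\Sigma=\mathcal P\Sigma_0$. A positive definite $\Sigma_0$ is never identifiable, so weak consistency alone does not give recovery of the cross-covariances. Following the modulus of continuity approach of Donoho and Liu (1991), define
$$B_\epsilon=\{\Sigma\succeq0:\|\mathcal P(\Sigma-\Sigma_0)\|\le\epsilon\},\qquad \omega(\epsilon)=\max_{\Sigma\in B_\epsilon}\|\Sigma-\Sigma_0\|.$$
The set $B_\epsilon$ is convex, and it is compact because $\mathcal P$ preserves the trace.

**Lemma 2.1.** *If $\Sigma_0$ is identifiable, then $\omega(\epsilon)\asymp\epsilon^{1/\kappa}$ as $\epsilon\downarrow0$ for a rational number $\kappa$. Either $\kappa=1$ or $2\le\kappa\le2^{KP-1}$.*

We call $\kappa$ the *index* of $\Sigma_0$. Lemma 2.1 follows from general facts about semidefinite systems. The question specific to the model is which indices occur.

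To describe the answers, we identify $\mathbb R^n$ with the $K\times P$ matrices $X$ by stacking rows. A symmetric matrix $\Sigma$ then gives a bilinear form $\Sigma(X,X')$ and a quadratic form $\Sigma(X)$. In this language, $\mathcal W$ consists of the quadratic forms that vanish on all rank-one matrices. The $2\times2$ minors of $X$ form a basis of it.

### 2.2 Models with Three or More Features

**Theorem 2.2.** *Let $K,P\ge3$, and put*
$$d=\max\big\{\lfloor K/2\rfloor,\ \lfloor P/2\rfloor,\ 2\lfloor K/8\rfloor\lfloor P/8\rfloor\big\}.$$
*There is an identifiable $\Sigma_0$ of index $2^d$ with eigenvalues in $\{0,1,2\}$. For every $0<h\le1/2$, there is $\Sigma_h\succeq0$ of the same rank as $\Sigma_0$ such that*
$$\|\Sigma_h-\Sigma_0\|_{\rm op}\ge h,\qquad \|\mathcal P(\Sigma_h-\Sigma_0)\|\le(4h/3)^{2^d}.$$
*In particular, the largest index satisfies $KP/70\le\log_2\kappa_{\max}\le KP-1$.*

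The construction is simplest for $K=3$ and $P=2d$. Give a $2\times2$ matrix $T$ the orthonormal coordinates
$$x=\frac{T_{11}+T_{22}}{\sqrt2},\quad \eta=\frac{T_{11}-T_{22}}{\sqrt2},\quad\gamma=T_{21},\quad\delta=T_{12},\tag{2}$$
so that $2\det T=x^2-\eta^2-2\gamma\delta$.

Choose pairwise nonparallel unit vectors $v_1,\dots,v_d\in\mathbb R^3$. Let $O_j$ be a $2\times3$ matrix with orthonormal rows and $O_jv_j=0$. Apply $O_j$ to columns $2j-1$ and $2j$ of $X$, and let $x_j,\eta_j,\gamma_j,\delta_j$ be the coordinates (2) of the result. The *three-feature chain* is
$$\Sigma_0(X)=|x_1|^2+\sum_{j=1}^d\big(|\eta_j|^2+|\gamma_j|^2\big)+\sum_{j=1}^{d-1}|\delta_j-x_{j+1}|^2.\tag{3}$$

Each pair of columns carries one minor whose coefficient the likelihood cannot see. Positivity bounds each such coefficient only by the square root of the next. Because the pairs use different planes in feature space, all remaining minors are controlled directly. This is where a third feature is needed.

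Three features also suffice for every value above one that is allowed by the rationality and gap statements of Lemma 2.1.

**Theorem 2.3.** *Let $a,q$ be positive integers with $q\ge2a$. If $K\ge3$ and $P\ge q-a+1$, there is an identifiable $\Sigma_0$ of index $q/a$.*

### 2.3 Two-Feature Models

Let $K=2$. Write $\Sigma_0=\Phi\Phi^\top$, where $\Phi$ has linearly independent columns, and let $\Phi_1,\Phi_2$ be its upper and lower halves. By Kronecker's theorem (Gantmacher, 1959), common real invertible left and right factors make the pair $(\Phi_1,\Phi_2)$ block diagonal. There are three kinds of blocks:

- *Wide* blocks $([I_k\ 0],[0\ I_k])$, of size $k\times(k+1)$ with $k\ge1$.
- *Tall* blocks, which are their transposes, with $k\ge0$.
- Square blocks, which are Jordan blocks for an eigenvalue in $\mathbb R\cup\{\infty\}$, or real Jordan blocks for a nonreal conjugate pair.

For an eigenvalue $\lambda$, let $m_1(\lambda)\ge m_2(\lambda)$ be its two largest block sizes, with $m_2(\lambda)=0$ if it has only one block.

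**Theorem 2.4.** *For $K=2$ and $P\ge2$, $\Sigma_0$ is identifiable if and only if all eigenvalues lie in $\mathbb R\cup\{\infty\}$ and the wide blocks have at most one row in total. In that case, with maxima over all eigenvalues $\lambda$,*
$$\kappa=\begin{cases}\max\{1,\ m_1(\lambda),\ 2m_2(\lambda)\}&\text{if there is no wide block},\\[2pt] \max\{2,\ 2m_1(\lambda)\}&\text{if there is one}.\end{cases}$$
*The possible indices are therefore $\{1,\dots,P\}\cup\{2,4,\dots,2P-2\}$.*

## 3 Posterior Inference

We use the following assumptions.

**Assumption 1.** The common grid has $J>P$ points, $S$ has rank $P$, and the true noise variance $\sigma_0^2$ is positive.

**Assumption 2.** The allocations are observed, and are i.i.d. from a fixed distribution with a density on the simplex.

**Assumption 3.** Under the prior $\Pi$, $\Sigma=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{KP\times M}$ and $M\ge KP$. The parameters $\Phi$ and $(\nu,\sigma^2)$ are independent. Their densities are proper, and are bounded above and away from zero on compact sets.

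The consistency result of Marco et al. (2022) has $M=KP$, and their prior on $\Phi$ satisfies Assumption 3. Indeed, its density is a scale mixture of centered normals, so it is positive and decreasing in the absolute value of each entry. Its value at zero is a positive moment of the precisions. This is finite, since gamma variables with gamma-distributed shapes have all such moments. Their random walk prior on $\nu$ is improper, but it satisfies Assumption 3 once one coefficient of each $\nu_k$ is given a normal prior.

### 3.1 Contraction Rates and Lower Bounds

Let $\Pi_N$ be the posterior. Let $Q_\Sigma^N$ be the law of $(z_i,Y_i)_{i\le N}$ with $\nu$ and $\sigma^2$ at their true values. Posterior limits are in $Q^N_{\Sigma_0}$-probability.

**Theorem 3.1.** *Under Assumptions 1–3, let $\Sigma_0$ be identifiable with index $\kappa$, and put $\rho_N=N^{-1/(2\kappa)}$.*

1. *If $h_N\to\infty$, then $\Pi_N(\|\mathcal P(\Sigma-\Sigma_0)\|>h_NN^{-1/2})\to0$ and $\Pi_N(\|\Sigma-\Sigma_0\|>h_N\rho_N)\to0$.*
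2. *There are $c>0$ and $\Sigma_N\succeq0$ with $\|\Sigma_N-\Sigma_0\|\ge c\rho_N$ and ${\rm TV}(Q^N_{\Sigma_N},Q^N_{\Sigma_0})\le1/2$.*
3. *If $M=KP+1$ and $h_N\to0$, then $\Pi_N(\|\Sigma-\Sigma_0\|\le h_N\rho_N)\to0$.*

By part 1, the $K$ covariance functions are learned at the parametric rate, so any slowness lies in the cross-covariances.

Part 2 applies to every method. A confidence set with coverage $0.9$ at both $\Sigma_0$ and $\Sigma_N$ contains both with probability at least $0.3$ under $\Sigma_0$. Its diameter is then at least $c\rho_N$. Likewise, any estimator errs by at least $c\rho_N/2$ with probability at least $1/4$ at one of the two points.

For the construction of Theorem 2.2 the bound is explicit.

**Corollary 3.2.** *Under Assumptions 1 and 2, the matrices in Theorem 2.2 satisfy ${\rm TV}(Q^N_{\Sigma_h},Q^N_{\Sigma_0})\le1/2$ whenever*
$$N\le\frac{\sigma_0^4}{\|S\|_{\rm op}^4}\Big(\frac3{4h}\Big)^{2^{d+1}}.$$

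The two models have the same means, noise variance and rank. Knowing these quantities does not remove the lower bound.

### 3.2 The Saturated Posterior at a Fixed Parameter

For $M=KP$, the induced prior density of $\Sigma$ is unbounded near singular matrices. This could conceivably pull the posterior toward a singular truth faster than $\rho_N$. For the chain it does not.

**Theorem 3.3.** *Under Assumptions 1–3, let $K=3$, $P=2d$ and $M=KP$, and let $\Sigma_0$ be the chain (3). For every $h_N\to\infty$,*
$$\Pi_N\Big(h_N^{-1}N^{-1/2^{d+1}}\le\|\Sigma-\Sigma_0\|\le h_NN^{-1/2^{d+1}}\Big)\to1.$$

## 4 Examples

### 4.1 Shared and Delayed Fluctuations

Suppose two centered features coincide and have rank at least two. The canonical form has at least two Jordan blocks of size one at the same eigenvalue, and any other blocks are tall. The rate is $N^{-1/4}$.

Next, let the basis span the polynomials of degree less than $P$, and let $g$ be a centered Gaussian polynomial with nonsingular coefficient covariance. Take the centered features to be $g(t)$ and $g(t+s)$, with $s\ne0$. Translation acts on these polynomials as a single Jordan block, so the rate is $N^{-1/(2P)}$.

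Now add an independent, nondegenerate Gaussian constant to the second feature. Choose a basis with $p_0=1$ and $p_j(t+s)-p_j(t)=p_{j-1}(t)$. Write $g_j$ and $e_j$ for the coefficients of the first feature and of the difference of the features. Their only linear relations are $e_j=g_{j+1}$ for $1\le j\le P-2$, and $e_{P-1}=0$. This gives one $1\times2$ block and one Jordan block of size $P-1$. A delay with a random baseline therefore attains the slowest two-feature rate, $N^{-1/(4P-4)}$.

### 4.2 The Three-Feature Chain

For $P=8$ the posterior error in Theorem 3.3 has order $N^{-1/32}$, and for $P=20$ it has order $N^{-1/2048}$. For $P=16$, take $h=1/2$ in Corollary 3.2. The chain, whose eigenvalues are at most $2$, cannot be reliably distinguished from a covariance at operator distance at least $1/2$ with $10^{90}\sigma_0^4/\|S\|_{\rm op}^4$ curves.

## 5 Discussion

The covariances that are observationally equivalent to $\Sigma_0$ form the Gram spectrahedron of a biquadratic form (Chua et al., 2017). Taveira Blomenhofer (2023) studies when Gram spectrahedra of forms are single points. Yu et al. (2026) use semialgebraic geometry to prove power-law stability for quantum states determined by their marginals, and the power law in Lemma 2.1 is an argument of the same kind.

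The general exponent $2^{-(n-1)}$ and the repeated squaring example that attains it are due to Sturm (2000); see also Drusvyatskiy and Wolkowicz (2017). In that example the linear constraints are chosen freely. Here the model fixes them and leaves all $\binom K2\binom P2$ minors unobserved. The contribution of Theorem 2.2 is to fit order $KP$ squarings into this structure while positivity still determines every minor.

For square pencils, the two-feature problem is a Riccati inequality. There, uniqueness under a spectral condition and fractional perturbation orders from Jordan blocks are known (Lancaster and Rodman, 1995; Mehrmann and Xu, 2023). Theorem 2.4 also treats singular pencils. Its unknown is real antisymmetric rather than Hermitian, which is why the second largest Jordan block enters.

Several limits of these results should be stated.

- The slow structures are specially constructed, and we do not claim that they are typical.
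- The alternatives in the two-point bounds need not themselves be identifiable. Theorems 3.1(3) and 3.3 involve only the fixed identifiable truth.
- For $M=KP$, we prove the posterior lower bound at a fixed truth only for the chain.
- The total variation bounds remain valid when the allocations are hidden, but the posterior results use known allocations.
- The constant in $\log_2\kappa_{\max}\asymp KP$ remains open.

## A Proofs

### A.1 Preliminary Lemmas

Constants may depend on the dimensions, the true parameters, the design and the prior. They do not depend on $\epsilon$, $N$, $h$ or the perturbation $W$ below. Let $L$ be the null space of $\Sigma_0$. A *cell* is a matrix unit $E_{kp}$. Every $W\in\mathcal W$ obeys the rectangle rule
$$W(E_{kp},E_{lq})=-W(E_{kq},E_{lp}).\tag{4}$$

For $0<\epsilon\le1$, call $W\in\mathcal W$ *feasible* if
$$\Sigma:=\Sigma_0+\epsilon I+W\succeq0.$$
Let $\bar\omega(\epsilon)$ be the largest norm of a feasible $W$. If $\Sigma'\in B_\epsilon$, the $\mathcal W$-component of $\Sigma'-\Sigma_0$ is feasible. Conversely, a feasible $W$ gives $\Sigma\in B_{\sqrt n\epsilon}$. Hence
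$$\omega(\epsilon)\le\epsilon+\bar\omega(\epsilon)\le2\omega(\sqrt n\,\epsilon).$$
Thus $\Sigma_0$ is identifiable with index $\kappa$ exactly when $\epsilon+\bar\omega(\epsilon)\asymp\epsilon^{1/\kappa}$.

For feasible $W$, the matrix $\Sigma$ is bounded because its trace is. For fixed $R\in L$ we have $WR=\Sigma R-\epsilon R$. The Cauchy–Schwarz inequality then gives
$$\Sigma(R)=W(R)+\epsilon\|R\|^2,\qquad\|WR\|\lesssim\Sigma(R)^{1/2}+\epsilon.\tag{5}$$
If $R\in L$ has rank one, then $\Sigma(R)=\epsilon\|R\|^2$ and $\|WR\|\lesssim\sqrt\epsilon$.

**Lemma A.1.** *Identifiability and the index depend only on $L$. They are unchanged by invertible row and column substitutions in $X$, and by transposition. If the index is at least $2$, they are also unchanged by adding rows or columns on which $\Sigma_0$ does not depend.*

*Proof.* If $\Sigma_1\succeq0$ has the same null space, then $c\Sigma_0\preceq\Sigma_1$ for some $0<c\le1$. So $cW$ is feasible for $\Sigma_1$ whenever $W$ is feasible for $\Sigma_0$, and the roles can be reversed. Substitutions and transposition preserve $\mathcal W$ and change norms by bounded factors. Added cells are rank-one elements of the new null space, so minors involving them have coefficients $O(\sqrt\epsilon)$. Feasible forms restrict to feasible forms on the original matrices, and extend from them by zero. ∎

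**Lemma A.2.** *Let $q>m\ge0$. If $\Sigma(\sum_{j=0}^ms^jR_j)\lesssim\epsilon+s^{2q}$ for $|s|\le1$, then $\Sigma(R_j)\lesssim\epsilon^{(q-j)/q}$.*

*Proof.* Put $s_0=\epsilon^{1/(2q)}$. By Lagrange interpolation, $s_0^jR_j$ is a fixed linear combination of the values of the polynomial at $s=is_0/(m+1)$, $0\le i\le m$. Each value is $O(\sqrt\epsilon)$ in the seminorm $\Sigma(\cdot)^{1/2}$. ∎

**Lemma A.3.** *Let $1\le a\le m$ and $q=m+a$. Let $x_0,\dots,x_m$ be linear forms, and let $\xi_j,\xi_j'$ be linear forms vanishing on $L$. Put*
$$D_j=x_j(x_j+\xi_j)-x_{j-1}(x_{j+1}+\xi_j')\quad(1\le j<m),$$
$$D_m=x_m(x_m+\xi_m)-x_{m-a}\xi_m'.$$
*There are $t_j\asymp\epsilon^{(q-j)/q}$ such that*
$$\Sigma_0+\epsilon x_0^2+\sum_{j=1}^mt_jD_j\ \succeq\ \tfrac12\Big(\Sigma_0+\sum_{j=0}^mt_jx_j^2\Big).$$

*Proof.* Set $t_j=c\,4^{j^2}\epsilon^{(q-j)/q}$ with $0<c\le1$, and $\tilde x_j=\sqrt{t_j}\,x_j$. The terms $\epsilon x_0^2$ and $t_jx_j^2$ contribute at least $|\tilde x|^2$. Since $t_j=\frac14\sqrt{t_{j-1}t_{j+1}}$, the terms $t_jx_{j-1}x_{j+1}$ total at most $\frac14|\tilde x|^2$ in absolute value.

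Each remaining term has the form $\pm t_jx_i\xi$ with $2(q-j)\ge q-i$. It is therefore at most $C\sqrt c\,|\tilde x|\,\Sigma_0(X)^{1/2}$ in absolute value. Taking $c$ small proves the claim. ∎

### A.2 Proof of Lemma 2.1

By compactness and identifiability, $\omega(\epsilon)\to0$. Also $\omega(\epsilon)\ge\epsilon$. The function $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. It is therefore asymptotic to a constant times a rational power of $\epsilon$ (Bochnak et al., 1998), which gives a rational $\kappa\ge1$.

We use the following theorem of Sturm (2000). Suppose an affine space of symmetric $n\times n$ matrices meets the positive semidefinite cone. On bounded sets, a positive semidefinite matrix within distance $\epsilon\le1$ of the affine space is within $C\epsilon^{2^{-(n-1)}}$ of the intersection. Applied to $\Sigma_0+\mathcal W$, this gives $\kappa\le2^{n-1}$.

If $\kappa>1$, then $\bar\omega(\epsilon)/\epsilon\to\infty$. A limit of normalized maximizers is a unit $W\in\mathcal W$ that is nonnegative on $L$. Write $X=R+U$ with $R\in L$ and $U\perp L$. For small $s>0$,
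$$\Sigma_0(X)+sW(X)\ge(c-s)\|U\|^2-2s\|U\|\|R\|\ge-Cs^2\|R\|^2.$$
Thus $\bar\omega(Cs^2)\ge s$, and $\kappa\ge2$. ∎

### A.3 Proof of Theorem 2.2

**Step 1: the alternatives.** We allow $x_j,\eta_j,\gamma_j,\delta_j$ to be $\mathbb R^r$-valued linear functions of $X$, with $r\in\{1,2\}$. Assume that their $4rd$ components are orthonormal and that
$$D_j:=|x_j|^2-|\eta_j|^2-2\gamma_j\cdot\delta_j\in\mathcal W.$$
Define $\Sigma_0$ by (3). It has rank $3rd$ and eigenvalues in $\{0,1,2\}$. Put $x_{d+1}=\delta_d$ and $\zeta_j=\delta_j-x_{j+1}$, and set
$$\Sigma^t=\Sigma_0+\sum_{j=1}^dt_jD_j+t_{d+1}|x_{d+1}|^2.$$
Then $\|\mathcal P(\Sigma^t-\Sigma_0)\|\le\sqrt r\,|t_{d+1}|$. Let $b_j=1-t_j^2$ for $j<d$, and $b_d=1$. Completing squares gives
$$\begin{aligned}\Sigma^t={}&(1+t_1)|x_1|^2+\sum_{j\le d}(1-t_j)|\eta_j|^2+\sum_{j<d}|\zeta_j-t_j\gamma_j|^2\\&+\sum_{j\le d}b_j\Big|\gamma_j-\frac{t_j}{b_j}x_{j+1}\Big|^2+\sum_{j\le d}\Big(t_{j+1}-\frac{t_j^2}{b_j}\Big)|x_{j+1}|^2.\end{aligned}\tag{6}$$

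Let $\Sigma_h=\Sigma^t$ with $t_1=h$ and $t_{j+1}=t_j^2/b_j$. The last sum vanishes. What remains is a positive combination of the squares of $3rd$ independent linear forms, so $\Sigma_h\succeq0$ has rank $3rd$.

Inductively, $t_j\le1/2$ and $\frac43t_{j+1}\le(\frac43t_j)^2$. Hence
$$\sqrt r\,t_{d+1}=\sqrt r\,t_d^2\le\tfrac{9\sqrt2}{16}(4h/3)^{2^d}\le(4h/3)^{2^d}.$$
Evaluating on a unit matrix in the $x_1$ direction gives $\|\Sigma_h-\Sigma_0\|_{\rm op}\ge h$.

It follows that $\omega(\epsilon)\gtrsim\epsilon^{2^{-d}}$. Put
$$\tau_j=\epsilon^{2^{j-1-d}},\qquad\text{so that}\qquad \tau_{d+1}=\epsilon,\quad\tau_j=\sqrt{\tau_{j+1}}.$$
It remains to choose the coordinates so that every feasible $W$ has $\|W\|\lesssim\tau_1$.

**Step 2: $K=3$ and $P=2d$.** Use the coordinates of Section 2.2, with $r=1$. Each $D_j$ vanishes on rank-one matrices, so it lies in $\mathcal W$. For $p\in\{2j-1,2j\}$, put $w_p=v_j^\top Xe_p$. The forms
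$$(w_p)_{p\le2d},\quad(x_j)_{j\le d+1},\quad(\eta_j,\gamma_j)_{j\le d},\quad(\zeta_j)_{j<d}\tag{7}$$
are linear coordinates on the $3\times2d$ matrices.

Let $R_j$ and $\Gamma_j$ be the elements of the dual basis belonging to $x_j$ and $\gamma_j$. Then $R_j\in L$ for $j\ge2$, and $R_{d+1}$ has rank one. The element dual to $w_p$ is $v_je_p^\top$, which also lies in $L$ and has rank one.

Suppose $W\in\mathcal W$ annihilates all these matrices $v_je_p^\top$. For two columns $p,p'$, the map $(z,z')\mapsto W(ze_p^\top,z'e_{p'}^\top)$ is an antisymmetric form on $\mathbb R^3$. If the columns belong to different pairs, its kernel contains two independent vectors, so it is zero. If they form pair $j$, it is a multiple of the area form on $v_j^\perp$. Hence $W\in\operatorname{span}(D_j)$.

For feasible $W$, define
$$t_j=-W(\Gamma_j,R_{j+1}),\qquad F=W-\sum_jt_jD_j.$$
The linear map $W\mapsto F$ vanishes on $\operatorname{span}(D_j)$. It therefore factors through $W\mapsto(W(v_je_p^\top,\cdot))_p$, and (5) gives $\|F\|\lesssim\sqrt\epsilon$.

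Since $R_{d+1}$ has rank one, $|t_d|\lesssim\sqrt\epsilon$. For $j<d$ we have $W(R_{j+1})=t_{j+1}+O(\sqrt\epsilon)$, so (5) gives $|t_j|\lesssim(|t_{j+1}|+\sqrt\epsilon)^{1/2}$. Therefore
$$|t_j|\lesssim\tau_j,\qquad\|F\|\lesssim\sqrt\epsilon,\tag{8}$$
and the index is $2^d$.

**Step 3: $K=8K_0$, $P=8P_0$ and $d=2K_0P_0$.** Take four diagonal blocks of $X$, each of size $2K_0\times2P_0$, and cut each into a grid of $2\times2$ tiles. Label the blocks by a sign and a parity. Label the $2d$ tiles $X_j^\pm$, $1\le j\le d$, so that $X_j^\pm$ lies in the block given by its sign and the parity of $j$.

Let $x^\pm,\eta^\pm,\gamma^\pm,\delta^\pm$ be the coordinates (2) of $X_j^\pm$. Take $r=2$ and
$$x_j=(x^+,x^-),\qquad\eta_j=(\eta^+,\eta^-),$$
$$\gamma_j=\frac{(\gamma^++\gamma^-,\ \delta^+-\delta^-)}{\sqrt2},\qquad\delta_j=\frac{(\delta^++\delta^-,\ \gamma^+-\gamma^-)}{\sqrt2}.$$
These components are orthonormal, and $D_j=2\det X_j^++2\det X_j^-\in\mathcal W$.

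The space $L$ contains every cell outside the four blocks. For $2\le j\le d+1$, it also contains the following two matrices:

- $R_j^+$ is the identity on $X_j^+$ and has a $1$ in the upper right cell of each of $X_{j-1}^+$ and $X_{j-1}^-$.
- $R_j^-$ is the identity on $X_j^-$ and has $\pm1$ in the lower left cell of $X_{j-1}^\pm$.

All other entries are zero, and the identity is omitted when $j=d+1$. We call the identity and the two cells the *parts* of $R_j^\pm$. They lie in distinct blocks.

Let $W$ be feasible. An outside cell $E$ has $\|WE\|\lesssim\sqrt\epsilon$. Two distinct outside cells have $|W(E,E')|=|\Sigma(E,E')|\le\epsilon$. By (4), the latter bound also holds for two cells in different blocks. Consequently, for $R=R_j^\pm$ with parts $U$,
$$W(R)=\sum_UW(U)+O(\epsilon),\qquad\|WU\|\le\|WR\|+O(\sqrt\epsilon).\tag{9}$$

We show by downward induction on $j$ that every part $U$ of $R_j^\pm$ has $\|WU\|\lesssim\tau_{j-1}$. A single cell has $W(U)=0$. For an identity part, (4) shows that $W(U)$ is $-2$ times the pairing of the two off-diagonal cells of its tile. Up to sign, those cells are parts of $R_{j+1}^+$ and $R_{j+1}^-$, so $|W(U)|\lesssim\tau_j$. Thus $\Sigma(R_j^\pm)\lesssim\tau_j$, including in the initial case $j=d+1$. Now (5) and (9) complete the induction.

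It remains to bound the entries of $W$ that pair two diagonal cells of tiles in the same block. Write $\alpha,\beta$ for the upper left and lower right cells of one tile, and $\alpha',\beta'$ for those of another, possibly the same.

The other two corners of the rectangle spanned by $\alpha$ and $\beta'$ are off-diagonal cells of tiles. Hence $W(\alpha,\beta')=O(\tau_1)$.

Of two distinct tiles in a block, at least one has label $j\ge2$, say the primed one. Then $\alpha'+\beta'$ is a part, so
$$W(\alpha,\alpha')=-W(\alpha,\beta')+O(\tau_1)=O(\tau_1).$$
The same argument bounds $W(\beta,\beta')$, and the diagonal of $W$ is zero. Hence $\|W\|\lesssim\tau_1$.

**Step 4: general $K$ and $P$.** Transposing and adding unused rows and columns, as in Lemma A.1, gives each of the three values in the definition of $d$. These operations also preserve the bounds on $\Sigma_h$.

If $\min(K,P)\le23$, then $d\ge\max(K,P)/3\ge KP/69$. Otherwise $\lfloor K/8\rfloor\ge3K/31$, and likewise for $P$, so $d\ge18KP/961$. In both cases $d\ge KP/70$. The upper bound on $\kappa_{\max}$ is Lemma 2.1. ∎

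### A.4 Proof of Theorem 2.3

Put $m=q-a\ge a$. By Lemma A.1 we may take $K=3$ and $P=m+1$. Index the columns by $0,\dots,m$, write $x_p=X_{1p}$, and set
$$\Sigma_0(X)=\sum_{p=0}^{m-1}(X_{2p}-x_{p+1})^2+(X_{3,m-a}-x_m)^2+X_{3m}^2.$$
The distinct minors
$$D_j=X_{1j}X_{2,j-1}-X_{1,j-1}X_{2j}\quad(1\le j<m),\qquad D_m=X_{1m}X_{3,m-a}-X_{1,m-a}X_{3m}$$
have the form required by Lemma A.3. Hence $\bar\omega(\epsilon)\gtrsim t_m\asymp\epsilon^{a/q}$.

For the converse, call the cells $E_{2m}$ and $E_{3p}$, $p\notin\{m-a,m\}$, *free*. They lie in $L$. So do the matrices
$$R_0=E_{10},\qquad R_j=E_{1j}+E_{2,j-1}\quad(0<j<m),\qquad R_m=E_{1m}+E_{2,m-1}+E_{3,m-a}.$$

The rank-one matrix $(1,s,s^a)^\top(1,s,\dots,s^m)$ equals $\sum_js^jR_j+s^qE_{3m}$ plus a combination of free cells. For $|s|\le1$, its value under $\Sigma$ is $s^{2q}+O(\epsilon)$. The triangle inequality for $\Sigma(\cdot)^{1/2}$ and Lemma A.2 give $\Sigma(R_j)\lesssim\epsilon^{a/q}$. Hence $|W(R_i,R_j)|\lesssim\epsilon^{a/q}$. Every free cell $E$ has $\|WE\|\lesssim\sqrt\epsilon\le\epsilon^{a/q}$.

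It suffices to show that the linear map sending $W$ to these quantities is injective on $\mathcal W$. If $W$ annihilates the free cells, it is a combination of minors that contain no free cell. These are $D_m$ and the minors in rows $1,2$ and columns $i<j\le m-1$. On the span of the $R_j$ they restrict to
$$x_m^2\qquad\text{and}\qquad x_ix_{j+1}-x_{i+1}x_j.$$
In lexicographic order with $x_0>\dots>x_m$, their leading monomials $x_m^2$ and $x_ix_{j+1}$ are distinct. They are therefore linearly independent, and $\|W\|\lesssim\epsilon^{a/q}$. ∎

### A.5 Proof of Theorem 2.4

By Lemma A.1 we may assume that $(\Phi_1,\Phi_2)$ is in Kronecker form.

**Necessity of the conditions.** If the conditions fail, the complexified range of $\Sigma_0$ contains a vector $z\otimes u$ in which neither factor is a multiple of a real vector:

- For a nonreal eigenvalue $\lambda$, take $z=(1,\lambda)$ and an eigenvector $u$.
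- For a wide block with $k\ge2$, take $z=(1,\mathrm i)$ and $u=(1,\mathrm i,\dots,\mathrm i^{k-1})$.
- For two $1\times2$ blocks, take $z=u=(1,\mathrm i)$.

The matrices $H=\operatorname{Re}(zz^*\otimes uu^*)$ and $H'=\operatorname{Re}(\bar z\bar z^*\otimes uu^*)$ are positive semidefinite. Their difference
$$H'-H=2\operatorname{Im}(zz^*)\otimes\operatorname{Im}(uu^*)$$
is a nonzero element of $\mathcal W$. The range of $H$ lies in that of $\Sigma_0$, so $\Sigma_0-cH+cH'\succeq0$ for small $c>0$. Thus $\Sigma_0$ is not identifiable.

From now on assume the conditions, and let $\kappa^*$ be the claimed index.

**Upper bound.** Consider a Jordan block of size $q=m+1$. After a row substitution that depends only on its eigenvalue, it contributes
$$\sum_{p=0}^{m-1}(y_p-x_{p+1})^2+y_m^2\tag{10}$$
to $\Sigma_0$, where $(x_p,y_p)$ are its columns of $X$. It therefore gives a *string* of length $q$,
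$$R_j=zu_j^\top+z^\circ u_{j-1}^\top\in L,\qquad0\le j\le m,\quad u_{-1}=0.$$
Here $u_j$ are the coordinate vectors of the block, and $z,z^\circ$ is a basis of $\mathbb R^2$. Distinct eigenvalues have nonparallel *directions* $z$. We call $u_m$ the *top* of the string.

Up to signs, a tall block contributes $\sum_{p<k}(y_p-x_{p+1})^2$. Its null space contains $(1,s)^\top(1,s,\dots,s^k)$ for every real $s$. Choosing $k+1$ values of $s$ gives strings of length one whose tops form a basis for the block. We choose them so that their directions differ from each other and from all other directions. The vectors $u_j$ of all strings, together with the coordinate vector $u_*$ of the wide block if there is one, form a basis of $\mathbb R^P$.

Every $W\in\mathcal W$ has the form
$$W(zu^\top,z'u'^\top)=\det(z,z')\,u^\top Au'$$
with $A$ antisymmetric. Let $W$ be feasible. For a string of length $q$,
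$$\sum_js^jR_j=(z+sz^\circ)\Big(\sum_js^ju_j\Big)^\top-s^qz^\circ u_m^\top.$$
The first matrix on the right has rank one and lies within $O(|s|^q)$ of $L$. Lemma A.2 therefore gives $\Sigma(R_j)\lesssim\epsilon^{(q-j)/q}$. Since $W(R_j,z^\circ u^\top)=\det(z,z^\circ)u_j^\top Au$, (5) yields
$$\|Au_j\|\lesssim\epsilon^{1/q}\quad(j<m),\qquad\|Au_m\|\lesssim\epsilon^{1/(2q)}.$$

All strings have $q\le\kappa^*$. We now check that every entry of $A$ in our basis is $O(\epsilon^{1/\kappa^*})$.

- An entry involving a string vector that is not a top is $O(\epsilon^{1/q})$.
- Two distinct tops with the same direction give $O(\epsilon^{1/(2\min(q,q'))})$, and $2\min(q,q')\le\kappa^*$.
- For tops with different directions, $|W(R_m,R'_{m'})|\lesssim\epsilon^{1/(2q)+1/(2q')}\le\epsilon^{1/\kappa^*}$. This pairing equals $\det(z,z')u_m^\top Au'_{m'}$ plus multiples of entries of the first kind.
- A top paired with $u_*$ gives $O(\epsilon^{1/(2q)})$, and $2q\le\kappa^*$ when there is a wide block.

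The diagonal entries vanish, so $\bar\omega(\epsilon)\lesssim\epsilon^{1/\kappa^*}$.

**Lower bound.** For a Jordan block with $q\ge2$, apply Lemma A.3 to (10), with $a=1$ and $D_j=x_jy_{j-1}-x_{j-1}y_j$. This gives $\kappa\ge q$. It also gives a combination $W$ of minors within the block such that
$$\Sigma_0+\epsilon I+W\succeq c\big(y_m^2+\epsilon^{1/q}x_m^2\big).\tag{11}$$
For $q=1$, (11) holds with $W=0$.

Suppose there is also a wide block, or another Jordan block of size at least $q$ with the same eigenvalue. The last column $(\tilde x,\tilde y)$ of $X$ in that block also satisfies (11), with the same exponent and its own $W$. Average the two inequalities. We can then add
$$c'\epsilon^{1/(2q)}(x_m\tilde y-y_m\tilde x)$$
for a small constant $c'>0$ and retain positivity. Hence $\kappa\ge2q$.

Finally, if there is a wide block, the minor formed by its column and any other column is feasible with coefficient $c\sqrt\epsilon$. Hence $\kappa\ge2$ in that case. These bounds give $\kappa=\kappa^*$.

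The list of possible indices follows because the blocks have $P$ rows in total and can otherwise be chosen freely. ∎

### A.6 Proofs of Theorem 3.1 and Corollary 3.2

**Total variation.** Let $V_0,V_1\succeq\sigma_0^2I$ be the conditional covariances in (1) under $\Sigma_0$ and $\Sigma_1$. The sum of the two Kullback–Leibler divergences between the conditional laws is
$$\tfrac12\operatorname{tr}\{V_0^{-1}(V_1-V_0)V_1^{-1}(V_1-V_0)\}\le\frac{\|V_1-V_0\|^2}{2\sigma_0^4}.$$
Since $|z|\le1$, we have $\|V_1-V_0\|\le\|S\|_{\rm op}^2\|\mathcal P(\Sigma_1-\Sigma_0)\|$. Pinsker's inequality gives
$${\rm TV}(Q^N_{\Sigma_1},Q^N_{\Sigma_0})\le\frac{\sqrt N\,\|S\|_{\rm op}^2}{2\sigma_0^2}\,\|\mathcal P(\Sigma_1-\Sigma_0)\|.$$
This proves Corollary 3.2. Taking $\Sigma_N$ to attain $\omega(\sigma_0^2\|S\|_{\rm op}^{-2}N^{-1/2})$ proves part 2.

**Localization.** Put $\vartheta=(\nu,\sigma^2,\mathcal P\Sigma)$. The conditional mean and covariance in (1) are polynomials in $z$ that depend linearly on $\vartheta$. This linear map is injective: $J>P$ determines $\sigma^2$, and $\operatorname{rank}S=P$ then determines the rest. By Assumption 2, a nonzero $\vartheta$ gives a nonzero mean–covariance pair for almost every $z$.

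Suppose the laws of $(z,Y)$ under $\vartheta_j$ converge weakly to the true law. If $\vartheta_j$ were unbounded, we could pass to a subsequence with $|\vartheta_j|\to\infty$ and $\vartheta_j/|\vartheta_j|$ convergent. The conditional mean–covariance pair would then diverge for almost every $z$, contradicting tightness. So the sequence is bounded, and every limit point equals $\vartheta_0$ by injectivity. Thus every Euclidean neighborhood of $\vartheta_0$ contains a weak neighborhood.

Schwartz's theorem (1965) states that the posterior is weakly consistent if the prior charges every Kullback–Leibler neighborhood of the truth. Assumption 3 ensures this. Hence $\Pi_N(\vartheta\in\mathcal U)\to1$ for every ball $\mathcal U$ about $\vartheta_0$.

**Comparison with prior mass.** Take $\mathcal U$ small in the ambient linear space. There the conditional covariances are uniformly positive definite, and the first three derivatives of the log-density are bounded by $C(1+|Y|^2)$. The Fisher information is nonsingular by the injectivity above. Taylor's theorem and the law of large numbers show that, with probability tending to one, the log-likelihood ratio satisfies
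$$-G_N-CN|\vartheta-\vartheta_0|^2\le\ell_N(\vartheta)\le G_N-cN|\vartheta-\vartheta_0|^2\qquad(\vartheta\in\mathcal U).$$
Here $G_N=O_P(1)$ is a constant multiple of the squared normalized score.

Put $\epsilon=N^{-1/2}$, and integrate out $(\nu,\sigma^2)$ in Bayes' formula. For any Borel set $\mathcal A$ of covariances,
$$\Pi_N(\mathcal A)\le o_P(1)+O_P(1)\sum_{1\le i\le\epsilon_0/\epsilon}e^{-c(i-1)^2}\,\frac{\Pi(\mathcal A\cap B_{i\epsilon})}{\Pi(B_\epsilon)},\tag{12}$$
where $\epsilon_0>0$ is a constant that may be taken as small as we wish.

We use the following volume theorem (Watanabe, 2009, Section 7.1). If a nonconstant polynomial $f\ge0$ has a zero and has compact sublevel sets, then
$$\operatorname{vol}\{f\le u\}\asymp u^\lambda|\log u|^k\qquad(u\downarrow0)$$
for some $\lambda>0$ and integer $k\ge0$. Apply it to $f(\Phi)=\|\mathcal P(\Phi\Phi^\top-\Sigma_0)\|^2$. With Assumption 3, it gives
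$$\Pi(B_{i\epsilon})\le Ci^C\,\Pi(B_\epsilon)\tag{13}$$
whenever $i\ge1$ and $i\epsilon$ is small.

**Part 1.** Take $\mathcal A$ to be the complement of $B_{h_N\epsilon}$. Only terms with $i>h_N$ remain in (12), and their sum tends to zero by (13). The second assertion follows from $\omega(\epsilon)\asymp\epsilon^{1/\kappa}$.

**Part 3.** Suppose that, for all small $\epsilon$ and all $h>0$,
$$\Pi\big(B_\epsilon\cap\{\|\Sigma-\Sigma_0\|\le h\epsilon^{1/\kappa}\}\big)\le Ch\,\Pi(B_{C\epsilon}).\tag{14}$$
For $\mathcal A=\{\|\Sigma-\Sigma_0\|\le h_N\rho_N\}$, (13) and (14) make the sum in (12) of order at most $h_N$. It therefore suffices to prove (14).

The image of Lebesgue measure under $\Phi\mapsto\Phi\Phi^\top$ is a constant multiple of
$$(\det\Sigma)^{(M-n-1)/2}\,d\Sigma\tag{15}$$
on the positive definite cone (Muirhead, 1982, Theorem 2.1.14). For $M=n+1$, the prior is thus comparable to Lebesgue measure on bounded subsets of the cone.

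The convex body $B_\epsilon$ has width at least $\omega(\epsilon)$ in some direction. Joining a perpendicular section to two points that realize this width shows that the section has volume at most $C\operatorname{vol}(B_\epsilon)/\omega(\epsilon)$. The ball in (14) lies in a slab of thickness $2h\epsilon^{1/\kappa}$ perpendicular to that direction. This proves (14). ∎

### A.7 Proof of Theorem 3.3

The upper bound is Theorem 3.1(1), with $\kappa=2^d$ from Step 2 of Section A.3. For the lower bound we prove (14). By (15), we may replace $\Pi$ by
$$\mu(d\Sigma)=(\det\Sigma)^{-1/2}d\Sigma.$$

Write all quadratic forms as matrices in the coordinates (7), which changes $\mu$ only by a constant. Call the $2d+1$ coordinates $w_1,\dots,w_{2d},x_{d+1}$ *small*. Parametrize $\Sigma$ affinely by
$$t_j=-\Sigma(\Gamma_j,R_{j+1}),\qquad F=\Sigma-\Sigma_0-\sum_{j=1}^dt_jD_j,$$
where $D_j=x_j^2-\eta_j^2-2\gamma_j\zeta_j-2\gamma_jx_{j+1}$ and $\zeta_d=0$.

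An element of $B_\epsilon$ is $\Sigma_0$ plus a feasible $W$ plus a matrix of norm at most $\epsilon$. So (8) holds on $B_\epsilon$. There the diagonal entries of $\Sigma$ are $O(\epsilon)$ at the small coordinates, $O(\tau_j)$ at $x_j$ for $2\le j\le d$, and $O(1)$ elsewhere.

Let $\mathcal F_\epsilon$ be the set of values of $F$ on $B_\epsilon$, and $|\mathcal F_\epsilon|$ its volume. Put
$$\Lambda(\epsilon)=\epsilon^{-(2d+1)/2}\,\tau_1\prod_{j=2}^d\tau_j^{1/2}.$$

**Step 1: the mass of $B_\epsilon$.** By (6), the section of $B_\epsilon$ over $F_0=\epsilon x_{d+1}^2$ contains the box $\prod_j[\tau_j/4,\tau_j/3]$. By convexity, for each $F\in\mathcal F_\epsilon$ the section over $(F+F_0)/2$ contains a translate of this box scaled by $1/2$. Hence $\operatorname{vol}(B_\epsilon)\gtrsim|\mathcal F_\epsilon|\prod_{j=1}^d\tau_j$.

Hadamard's inequality gives $\det\Sigma\lesssim\epsilon^{2d+1}\prod_{j=2}^d\tau_j$ on $B_\epsilon$. Therefore
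$$\mu(B_\epsilon)\gtrsim|\mathcal F_\epsilon|\,\Lambda(\epsilon).\tag{16}$$

**Step 2: moving away from the boundary.** For compact $H\subset[0,\infty)$ and $s>0$,
$$\int_Hu^{-1/2}du\le5\int_{H+[s,2s]}u^{-1/2}du.\tag{17}$$
Indeed, translating $H\cap[s,\infty)$ by $s$ loses at most a factor $\sqrt2$. The rest of $H$ has mass at most $2\sqrt s$. If that rest is nonempty, then $H+[s,2s]$ contains an interval of length $s$ inside $[s,3s]$, whose mass is at least $\sqrt{s/3}$. Finally, $\sqrt2+2\sqrt3<5$.

Let $\mathcal E=B_\epsilon\cap\{\|\Sigma-\Sigma_0\|\le h\tau_1\}$. Let $\mathcal E^+$ be its sum with the set of diagonal matrices whose diagonal entries lie in $[a_0\epsilon,2a_0\epsilon]$. The large constant $a_0$ is chosen below.

The determinant is affine in each diagonal entry. Applying (17) and Fubini's theorem to one diagonal entry at a time gives $\mu(\mathcal E)\le5^n\mu(\mathcal E^+)$.

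On $\mathcal E^+$ we have $\Sigma\succeq a_0\epsilon I$ and $|t_1|\lesssim h\tau_1$, and $\mathcal E^+\subset B_{C\epsilon}$. The off-diagonal entries have not changed, so their bounds do not depend on $a_0$.

**Step 3: the mass of $\mathcal E^+$.** Factor $\det\Sigma$ by successive Schur complements, taking the coordinates in the order
$$\text{small};\quad x_1;\quad(\eta_1,\gamma_1,\zeta_1);\quad x_2;\quad(\eta_2,\gamma_2,\zeta_2);\quad\dots;\quad x_d;\quad(\eta_d,\gamma_d).$$
The small coordinates contribute at least $(a_0\epsilon)^{2d+1}$.

Consider $x_1$ or one of the parenthesized groups. Its diagonal block is $I+o(1)$, and its entries with all earlier coordinates are $O(\sqrt\epsilon)$. This includes the entry $-t_d$ between $\gamma_d$ and $x_{d+1}$. Since $\Sigma\succeq a_0\epsilon I$, its Schur complement is at least $(1-o(1)-C_0/a_0)I$, with $C_0$ independent of $a_0$. Fix $a_0$ so that this is at least $I/2$ for small $\epsilon$.

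For $2\le j\le d$, the leading principal submatrix ending at $x_j$ involves $t_j$ only in its last diagonal entry, and involves no $t_i$ with $i>j$. The pivot at $x_j$ is therefore $t_j-c_j$, where $c_j$ depends only on $F,t_1,\dots,t_{j-1}$. It lies in $(0,C\tau_j]$. Hence
$$\det\Sigma\gtrsim\epsilon^{2d+1}\prod_{j=2}^d(t_j-c_j)\qquad\text{on }\mathcal E^+.$$

Integrate $(\det\Sigma)^{-1/2}$ over $t_d,\dots,t_2$, in that order. The integral over $t_j$ contributes $O(\tau_j^{1/2})$. The variable $t_1$ then contributes $O(h\tau_1)$, and $F$ ranges within $\mathcal F_{C\epsilon}$. Together with (16), this gives
$$\mu(\mathcal E)\lesssim h\,|\mathcal F_{C\epsilon}|\,\Lambda(\epsilon)\lesssim h\,\mu(B_{C\epsilon}),$$
which is (14). ∎
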